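\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}

\title{Learning a Slower Brownian Motion: The Fixed-Budget Limit of Backward Quadrature Learning and a Multistep Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}.
Backward quadrature learning (BQL) replaces each Brownian increment of a BSDE scheme by $M$ nodes fitted by least squares. We ask which process these nodes learn when $M$ is fixed and the number $N$ of time steps grows. For semilinear heat equations in dimension $d\ge2$ with a smooth, stationary and isotropic family of terminal conditions, we identify the limit. If $2\le M\le d+1$, the learned random walk converges to a Brownian motion with diffusivity
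\[
c=\frac{(M-1)(d+2)}{(M+1)\,d},
\]
and BQL converges to the solution of the PDE with $\Delta$ replaced by $c\Delta$. Without any symmetry, we show that for every nonzero, smooth, integrable terminal condition the value approximation converges if and only if $M\ge d+1$. The cause of this failure is the one-step training objective. With a multistep objective, three nodes for $Y$ and $d+2$ nodes for $Z$ give mean-square error $O(1/N)$ for general Lipschitz data and possibly degenerate diffusion. The existing guarantee for this rate requires order $N^2$ nodes.

\section{Introduction}

\subsection{Problem setting and earlier work}

Consider the family of terminal value problems
\begin{equation}\label{pde}
\partial_tu^p+\mu_p\cdot\nabla u^p+\tfrac12\sigma_p\sigma_p^\top:\nabla^2u^p+f_p(t,x,u^p,\sigma_p^\top\nabla u^p)=0,\qquad u^p(T,\cdot)=g_p,
\end{equation}
on $[0,T]\times\R^d$, indexed by $p\in\mathcal P$. The BQL method of Han, Ji and Qi \cite{HJQ} solves all of them in one backward sweep. At each time level it fits $M$ equally weighted values of the Brownian increment to a conditional expectation, and it uses these nodes for every parameter and state. The method builds on the strategy of learning the random variables \cite{LRV}, where the learned samples were observed to have nearly Gaussian histograms.

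Picking one node at random at each level defines a random walk. This walk is what BQL has learned in place of Brownian motion, and it is natural to ask for its limit. The analysis in \cite{HJQ} does not answer this question, since it assumes $M\gtrsim N^2$. The experiments there use $M=128$ and $d\le100$, so they do not reach the regime $M\le d$.

Limit theorems for BSDEs driven by \emph{prescribed} walks are well developed. Convergence goes back to \cite{BDM}. Rates for the Bernoulli walk are given in \cite{BGGL} for a scalar Brownian state, and in \cite{GLL} for forward diffusions with more regular coefficients. Cubature schemes \cite{CM,CG} and the recent analysis of finite-state increments in \cite{Tanaka} obtain higher rates under smoothness assumptions. In these works the increment has the correct covariance by construction, which requires $d+1$ atoms. This count does not settle our question. Learned nodes change from level to level, and rank-one steps in rotating directions can reproduce Brownian motion. What matters is which steps the training selects, given the steps it has already taken.

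Two related biases are known. Optimal quantizers underestimate variance \cite{Pages}, and one-step self-consistency losses for BSDEs are biased by the Euler discretization \cite{PT}. We know of no earlier scaling limit for a sequentially trained quadrature rule.

\subsection{Overview of the results}

\begin{itemize}
\item \emph{The limit} (Theorem~\ref{limit}). For stationary isotropic data, the learned walk tends to $\sqrt c\,W$. Each trained step diffuses in a subspace of dimension $M-1$. The loss steers this subspace toward the directions that have been diffused least, and so isotropy is restored. It does not restore the variance lost by least-squares shrinkage. The constant $c$ is independent of the terminal conditions and of the nonlinearity.
\item \emph{The threshold} (Theorem~\ref{threshold}). For integrable data with no symmetry, one-step training yields a convergent value approximation exactly when $M\ge d+1$.
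\item \emph{A correction} (Theorem~\ref{multi}). Under the standing Lipschitz assumptions of \cite{HJQ}, a multistep objective attains mean-square error $O(1/N)$ with a number of nodes independent of $N$. If the generator does not depend on $z$, three nodes suffice for $Y$ in every dimension.
\end{itemize}

The first proof is a discrete sliding-mode argument in the spirit of \cite{Filippov}. Multistep targets come from regression schemes \cite{BD,GT,GPW}; here they are used to train nodes. Our comparison rules are variants of antithetic sampling \cite{HM} and of the randomly rotated rules of \cite{GM}.

Section~2 collects notation, and Section~3 defines the two training objectives. Section~4 contains the three theorems, and Section~5 concludes. Two auxiliary lemmas are proved in the appendices.

\section{Preliminaries}

\subsection{The BSDE and its time discretization}

We always assume the following conditions of \cite[Section 4.1]{HJQ}.
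\begin{itemize}
\item[(L)] Uniformly in $p$, the functions $\mu_p,\sigma_p,f_p,g_p$ are Lipschitz in $(x,y,z)$, $\frac12$-H\"older in $t$, and bounded at $(x,y,z)=0$.
\end{itemize}
Let $P$ be a random parameter independent of the Brownian motion $W$. Let $(X,Y,Z)$ solve the forward--backward SDE associated with \eqref{pde} for $p=P$ and $X_0=x_0$. Put $h=T/N\le1$ and $t_i=ih$. Let $X_i^\pi$ be the Euler scheme, $Q_i=(P,X_i^\pi)$, and $\|\phi\|_i^2=\E|\phi(Q_i)|^2$.

For $q=(p,x)$ and $\zeta\sim\mathcal N(0,I)$, define
\[
\mathcal X_i(q,\vartheta)=\bigl(p,\;x+\mu_p(t_i,x)h+\sigma_p(t_i,x)\vartheta\bigr),
\]
\[
\mathcal T_i\phi(q)=\E\,\phi(\mathcal X_i(q,\sqrt h\zeta)),\qquad
\mathcal G_i\phi(q)=h^{-1/2}\,\E[\phi(\mathcal X_i(q,\sqrt h\zeta))\zeta].
\]
The explicit Euler scheme for the BSDE is $Y_i^\pi=y_i^\pi(Q_i)$, $Z_i^\pi=z_i^\pi(Q_i)$, where $y_N^\pi=g$ and
\[
z_i^\pi=\mathcal G_iy_{i+1}^\pi,\qquad
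y_i^\pi(q)=\mathcal T_iy_{i+1}^\pi(q)+h\,\E f_p\bigl(t_i,x,y_{i+1}^\pi(\mathcal X_i(q,\sqrt h\zeta)),z_i^\pi(q)\bigr).
\]
We use the classical estimate \cite{Zhang,BT}, in the parametric form of \cite[Appendix A.1]{HJQ}: for small $h$,
\begin{equation}\label{euler}
\max_i\E|Y_{t_i}-Y_i^\pi|^2+\sum_i\E\int_{t_i}^{t_{i+1}}\bigl(|X_t-X_i^\pi|^2+|Z_t-Z_i^\pi|^2\bigr)dt\le Ch.
\end{equation}
Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on the data and the numbers of nodes.

\subsection{Node configurations}

Matrices carry the Frobenius norm, and $|\phi|_r=\sup_p\max_{|\alpha|\le r}\|\partial_x^\alpha\phi(p,\cdot)\|_\infty$. For $\theta=(\theta_1,\dots,\theta_M)\in(\R^d)^M$ with mean $\bar\theta$, set
\[
A_\theta\phi=\frac1M\sum_m\phi(\cdot+\theta_m),\qquad b=\frac{\bar\theta}h,\qquad
\Sigma=\frac1{Mh}\sum_m(\theta_m-\bar\theta)(\theta_m-\bar\theta)^\top .
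\]
Let $k=\min(M-1,d)$. Then $\Sigma$ belongs to the closed cone $\mathcal C_k$ of positive semidefinite matrices of rank at most $k$. We call $\theta$ \emph{$K$-bounded} if $\max_m|\theta_m|\le K\sqrt h$ and $|b|\le K$. Write $\mathcal L_{(b,\Sigma)}=b\cdot\nabla+\frac12\Sigma:\nabla^2$.

\begin{lemma}[Consistency and realization]\label{nodes}
\textup{(a)} If $\theta$ is $K$-bounded, then
$|A_\theta\phi-\phi-h\mathcal L_{(b,\Sigma)}\phi|_r\le C_{K,r}h^{3/2}|\phi|_{r+3}$.

\textup{(b)} Every $(b,\Sigma)\in\R^d\times\mathcal C_k$ is realized by a $K$-bounded configuration with $K=|b|+\sqrt{M\tr\Sigma}$.
\end{lemma}

\begin{proof}
Part (a) is Taylor's formula, since the second moment of the nodes is $h\Sigma+h^2bb^\top$. For (b), write $\Sigma=BB^\top$ with $B\in\R^{d\times k}$. Choose orthonormal vectors $u_1,\dots,u_k\in\R^M$ orthogonal to $\mathbf 1=(1,\dots,1)$, and take $\theta_m=hb+\sqrt{Mh}\,B\,(u_j(m))_{j\le k}$.
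\end{proof}

\section{Backward Quadrature Learning with a Fixed Budget}

\subsection{The recursion and the one-step objective}

Start from $\widehat y_N=g$. Given $\widehat y_{i+1}$, BQL uses $M_Z$ nodes $\vartheta_{i,m}^Z$ and $M$ nodes $\vartheta_{i,m}^Y$ to form
\begin{align*}
\widehat z_i(q)&=\frac1{M_Zh}\sum_m\widehat y_{i+1}(\mathcal X_i(q,\vartheta_{i,m}^Z))\,\vartheta_{i,m}^Z,\qquad
\widehat y_i^{\rm BQL}(q)=\frac1M\sum_mF_i(q,\vartheta_{i,m}^Y),\\
F_i(q,\vartheta)&=\widehat y_{i+1}(\mathcal X_i(q,\vartheta))+hf_p\bigl(t_i,x,\widehat y_{i+1}(\mathcal X_i(q,\vartheta)),\widehat z_i(q)\bigr).
\end{align*}
It then replaces $\widehat y_i^{\rm BQL}$ by a Borel surrogate $\widehat y_i$, with error $r_{i,\rm con}=\|\widehat y_i-\widehat y_i^{\rm BQL}\|_i^2<\infty$. The continuation is \emph{exact} if $\widehat y_i=\widehat y_i^{\rm BQL}$. The $Z$-nodes and then the $Y$-nodes are trained on the population risks
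\[
R_i^Z=\|\widehat z_i-\mathcal G_i\widehat y_{i+1}\|_i^2,\qquad
R_i^Y=\|\widehat y_i^{\rm BQL}-\bar y_i\|_i^2,\qquad \bar y_i(q)=\E F_i(q,\sqrt h\zeta).
\]
For $\varepsilon\in[0,1]$, we say that the nodes are \emph{$\varepsilon$-trained} if $R_i^Y\le\inf R_i^Y+\varepsilon h^2$ at every level. The scale $h^2$ is natural because, for smooth data, it is the order of the risk when all nodes are zero. The \emph{learned walk} is
\[
B_t^N=\sum_{i:\,t_{i+1}\le t}\vartheta_{i,m_i}^Y,\qquad m_0,\dots,m_{N-1}\ \text{independent and uniform on }\{1,\dots,M\}.
\]

\subsection{A multistep objective}

The alternative objective keeps the recursion and $R_i^Z$. It replaces $R_i^Y$ by $\widetilde R_i^Y=\|\widehat y_i^{\rm BQL}-\widetilde y_i\|_i^2$, where $\widetilde y_N=g$ and
\begin{equation}\label{target}
\widetilde y_i(q)=\E\Bigl[g(Q_N)+h\sum_{j=i}^{N-1}f_P\bigl(t_j,X_j^\pi,\widehat y_{j+1}(Q_{j+1}),\widehat z_j(Q_j)\bigr)\Bigm|Q_i=q\Bigr].
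\end{equation}
This target involves only functions that have already been computed. Sampling it requires an Euler path up to time $T$ instead of a single step. By the Markov property,
\begin{equation}\label{feedback}
\widetilde y_i=\bar y_i-\mathcal T_i(\widehat y_{i+1}-\widetilde y_{i+1}).
\end{equation}
Thus the nodes at level $i$ are also asked to compensate for the error accumulated so far.

\section{Theoretical Analysis}

\subsection{Analytical framework and the limit theorem}

Sections 4.1 and 4.2 isolate the effect of the nodes in the following setting.
\begin{itemize}
\item[(S)] $\mu=0$, $\sigma=I$, and $f_p=f(y)$ is smooth with bounded derivatives of all positive orders. Moreover $|g|_r<\infty$ for all $r$, and the continuation is exact.
\end{itemize}
A constant drift $\mu_p$ and a constant invertible diffusion $\sigma_p$ reduce to this case by an affine change of variables. Under (S), the $Z$-nodes do not influence $\widehat y_i$.

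It is convenient to count levels from the terminal time. Put $s_n=nh$, $w_n=\widehat y_{N-n}$ and $G_n=w_n+hf(w_n)$. Let $\theta^n$ be the $Y$-nodes at level $N-1-n$, with statistics $(b_n,\Sigma_n)$. Then
\[
w_{n+1}=A_{\theta^n}G_n,\qquad R_n(\theta):=R_{N-1-n}^Y=\|(A_\theta-e^{h\Delta/2})G_n\|_{N-1-n}^2 .
\]
The operator $A_\theta$ commutes with derivatives and contracts the supremum norm. The chain rule, Gronwall's lemma and induction on $r$ therefore give
\begin{equation}\label{smooth}
|w_n|_r+|G_n|_r\le C_r\quad\text{for every choice of nodes.}
\end{equation}
In particular $R_n(0)\le Ch^2$, so $\varepsilon$-trained nodes satisfy
\begin{equation}\label{crude}
\|A_{\theta^n}G_n-G_n\|_{N-1-n}\le C_0h .
\end{equation}

For $c>0$, let $v_c$ be the bounded solution of
\[
\partial_sv_c=\tfrac c2\Delta v_c+f(v_c),\qquad v_c(0)=g_p .
\]
Its derivatives are bounded on $[0,T]$, uniformly in $p$. The solution of \eqref{pde} is $u(t)=v_1(T-t)$. The symmetry assumption is the following.
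\begin{itemize}
\item[(I)] The law of the random function $g_P$ is invariant under translations and orthogonal maps of $\R^d$, and $\E|\nabla g_P(0)|^2>0$.
\end{itemize}
An example is $g_p(x)=\Gamma(Rx+a)$, where $\Gamma$ is smooth, periodic and nonconstant, and $p=(R,a)$ is uniform on the product of $O(d)$ and the torus.

\begin{theorem}[The learned diffusivity]\label{limit}
Assume \textup{(S)} and \textup{(I)}, and let $d\ge2$ and $M\ge2$. Put
\[
c=\frac{k(d+2)}{(k+2)d},\qquad k=\min(M-1,d).
\]
If $h+\varepsilon$ is sufficiently small, then all $\varepsilon$-trained nodes satisfy
\[
\max_{0\le i\le N}\,|\widehat y_i-v_c(T-t_i)|_2\le C\sqrt{h+\varepsilon}.
\]
As $N\to\infty$ and $\varepsilon\to0$, the learned walk $B^N$ converges in law to $\sqrt c\,W$ in $D([0,T];\R^d)$.
\end{theorem}

\begin{proof}
Write $v=v_c$, $\delta=\sqrt{h+\varepsilon}$ and $\lambda=(d+2)/(k+2)$, so that $c=\lambda k/d$. The fields $w_n$, $G_n$ and $v(s)$ are translation-equivariant functions of $g_P$. They are therefore jointly stationary, and $v(s)$ is also isotropic. Since $X_i^\pi$ is independent of $P$, all the norms $\|\phi\|_i$ of such a field equal $\|\phi\|:=(\E|\phi(P,0)|^2)^{1/2}$.

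Let $\nu_s$ be the spectral measure of $v(s)$, defined by $\E[v(s,x)v(s,0)]=\int e^{\mathrm i\xi\cdot x}\nu_s(d\xi)$. It is rotation invariant, and its moments $\mathfrak m_j(s)=\int|\xi|^jd\nu_s$ are bounded on $[0,T]$.

\step{Step 1: Nondegeneracy of the limit.}
We use the log-convexity argument of \cite{BaT}. The field $\psi=\nabla v$ solves $\psi'=-\mathsf A\psi+\rho$, where $\mathsf A=-\frac c2\Delta$ and $\|\rho\|\le L\|\psi\|$ with $L=\|f'\|_\infty$. By stationarity, $\mathsf A$ is symmetric for the inner product of $\|\cdot\|$. As long as $\psi\ne0$, the quotient $\Lambda=\langle\mathsf A\psi,\psi\rangle/\|\psi\|^2$ satisfies
\[
\Lambda'=\frac{2\langle(\mathsf A-\Lambda)\psi,\;\rho-(\mathsf A-\Lambda)\psi\rangle}{\|\psi\|^2}\le\frac{L^2}2,
\qquad(\log\|\psi\|)'\ge-\Lambda-L .
\]
Hence $\mathfrak m_2=\|\psi\|^2\ge\kappa$ on $[0,T]$. By the Cauchy--Schwarz inequality, $\mathfrak m_4,\mathfrak m_6\ge\kappa$ and
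\[
\int\min(1,|\xi|^2)\,d\nu_s\ge\frac{\mathfrak m_2^2}{\mathfrak m_2+\mathfrak m_4}\ge\kappa .
\]
Since $d\ge2$, the average of $1-\cos(\xi\cdot a)$ over the directions of $\xi$ is at least $\kappa\min(1,|\xi|^2|a|^2)$. Consequently, for all $a\in\R^d$,
\begin{equation}\label{nondeg}
\|v(s,\cdot+a)-v(s)\|\ge\kappa\min(1,|a|),\qquad\|a\cdot\nabla v(s)\|\ge\kappa|a| .
\end{equation}

\step{Step 2: The accumulated anisotropy.}
For each $j$, choose an orthogonal projection $\Pi_j$ of rank $k$ whose range contains that of $\Sigma_j$. Define
\[
S_n=h\sum_{j<n}(\lambda\Pi_j-cI),\qquad V_n=v(s_n)+\tfrac12S_n:\nabla^2v(s_n),\qquad\eta_n=|w_n-V_n|_2,
\]
and let $\omega_n=|S_n|+\eta_n+\delta$. The matrix $S_n$ is traceless, and $S_0=0$, $\eta_0=0$. We claim that there is $\omega_*>0$ such that, whenever $\omega_n\le\omega_*$,
\begin{align}
&\theta^n\text{ is $C$-bounded},\qquad|b_n|+|\Sigma_n-\lambda\Pi_n|\le C\omega_n,\label{A}\\
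&|S_{n+1}|\le\max\{|S_n|,\;C(\eta_n+\delta^2)\},\label{B}\\
&\eta_{n+1}\le\eta_n+Ch\,\omega_n .\label{C}
\end{align}
In Steps 3--6 we fix such an $n$ and write $v=v(s_n)$. Note that
\begin{equation}\label{close}
|G_n-V_n|_2\le\eta_n+Ch,\qquad|G_n-v|_2\le C\omega_n .
\end{equation}

\step{Step 3: Localization and expansion of the risk.}
By \eqref{close}, the inequalities \eqref{nondeg} also hold for $G_n$ if $\omega_*$ is small. Stationarity and \eqref{crude} give
\[
\frac1{2M}\sum_m\|G_n(\cdot+\theta_m^n)-G_n\|^2=\langle G_n-A_{\theta^n}G_n,\,G_n\rangle\le Ch .
\]
Thus $\max_m|\theta_m^n|\le C\sqrt h$. Taylor's formula and \eqref{crude} now yield $\|\bar\theta^n\cdot\nabla G_n\|\le Ch$, so $\theta^n$ is $C$-bounded.

Let $\nu$ be the spectral measure of $G_n$. Its moments are bounded by \eqref{smooth}, and
\[
R_n(\theta)=\int\Bigl[\Bigl(\frac1M\sum_m\cos(\xi\cdot\theta_m)-e^{-h|\xi|^2/2}\Bigr)^2+\Bigl(\frac1M\sum_m\sin(\xi\cdot\theta_m)\Bigr)^2\Bigr]\nu(d\xi).
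\]
For $C$-bounded $\theta$, the two expressions being squared are
\[
-\tfrac h2\,\xi^\top(\Sigma-I)\xi+O\bigl(h^2(|\xi|^2+|\xi|^4)\bigr)\qquad\text{and}\qquad h\,b\cdot\xi+O(h^{3/2}|\xi|^3).
\]
Put $J(\Sigma)=\|(\Sigma-I):\nabla^2G_n\|^2$. It follows that $4h^{-2}R_n(\theta)\ge J(\Sigma)+\kappa|b|^2-Ch$, and that $4h^{-2}R_n(\theta)\le J(\Sigma)+Ch$ when $b=0$. By Lemma~\ref{nodes}(b) and $\varepsilon$-training,
\begin{equation}\label{compare}
J(\Sigma_n)+\kappa|b_n|^2\le J(\lambda\Pi)+C\delta^2
\end{equation}
for every orthogonal projection $\Pi$ of rank $k$.

\step{Step 4: Shrinkage.}
Write $J=J^0+J^1$, where $J^0(\Sigma)=\|(\Sigma-I):\nabla^2v\|^2$. By rotation invariance,
\[
J^0(\Sigma)=\alpha\,|\Sigma-I|_*^2,\qquad\alpha=\frac{\mathfrak m_4}{d(d+2)},\qquad\langle B,B'\rangle_*=2B:B'+\tr B\,\tr B' .
\]
In particular, $J^0(\lambda\Pi)$ does not depend on $\Pi$. If $B=\Pi B\Pi$, then
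\[
\langle\lambda\Pi-I,B\rangle_*=\bigl((k+2)\lambda-(d+2)\bigr)\tr B=0 .
\]
Hence $J^0(\Sigma_n)=J^0(\lambda\Pi_n)+\alpha|\Sigma_n-\lambda\Pi_n|_*^2$, and \eqref{compare} becomes
\begin{equation}\label{compare2}
\alpha|\Sigma_n-\lambda\Pi_n|_*^2+\kappa|b_n|^2+J^1(\Sigma_n)\le J^1(\lambda\Pi)+C\delta^2 .
\end{equation}
By \eqref{close}, $J^1$ is a quadratic form in $\Sigma-I$ with coefficients $O(\omega_n)$. It is therefore $C\omega_n$-Lipschitz on bounded sets. Taking $\Pi=\Pi_n$ in \eqref{compare2} proves \eqref{A}. Using \eqref{A} in \eqref{compare2} then gives
\begin{equation}\label{select}
J^1(\lambda\Pi_n)\le\min_\Pi J^1(\lambda\Pi)+C\omega_n^2 .
\end{equation}

\step{Step 5: Training reduces the anisotropy.}
If $k=d$, then $S_j=0$ for all $j$, and \eqref{B} is trivial. Suppose that $k<d$, and put $H=\lambda\Pi-I$. The spectral measure of $V_n$ is $(1-\frac12\xi^\top S_n\xi)^2\nu_{s_n}(d\xi)$. By \eqref{close},
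\[
J^1(\lambda\Pi)=-\int(\xi^\top S_n\xi)(\xi^\top H\xi)^2\,\nu_{s_n}(d\xi)+O(|S_n|^2+\eta_n+h).
\]
Let $\beta=\mathfrak m_6/(d(d+2)(d+4))$. By rotation invariance, the integral is $\beta$ times the corresponding standard Gaussian moment. Since $\tr S_n=0$ and $H^2=\lambda(\lambda-2)\Pi+I$, Wick's formula evaluates that moment as
\[
4\tr H\,\tr(S_nH)+8\tr(S_nH^2)=4\lambda\bigl((k+2)\lambda-d-4\bigr)\,S_n:\Pi=-8\lambda\,S_n:\Pi .
\]
Thus $J^1(\lambda\Pi)=8\lambda\beta\,S_n:\Pi+O(|S_n|^2+\eta_n+h)$, with $\beta\ge\kappa$.

The minimum of $S_n:\Pi$ is the sum of the $k$ smallest eigenvalues of $S_n$. For $1\le k<d$, this sum is negative for every nonzero traceless symmetric matrix. By compactness and homogeneity, it is at most $-\kappa|S_n|$. After decreasing $\omega_*$ to absorb the term $|S_n|^2$, we obtain from \eqref{select}
\[
S_n:\Pi_n\le-\kappa|S_n|+C(\eta_n+\delta^2).
\]
Since $S_n:I=0$ and $h\le\delta^2$, it follows that
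\[
|S_{n+1}|^2=|S_n|^2+2h\lambda\,S_n:\Pi_n+O(h^2)\le|S_n|^2-h\bigl(\kappa|S_n|-C(\eta_n+\delta^2)\bigr).
\]
If the last bracket is nonnegative, then $|S_{n+1}|\le|S_n|$. Otherwise $|S_{n+1}|\le|S_n|+Ch\le C(\eta_n+\delta^2)$. This proves \eqref{B}.

\step{Step 6: Propagation of the remainder.}
Lemma~\ref{nodes}(a), \eqref{A} and the equation for $v$ give, with remainders measured in $|\cdot|_2$,
\begin{align*}
A_{\theta^n}V_n+hA_{\theta^n}f(w_n)&=V_n+\tfrac h2\lambda\Pi_n:\nabla^2v+hf(v)+O(h\omega_n),\\
V_{n+1}&=V_n+h\bigl(\tfrac c2\Delta v+f(v)\bigr)+\tfrac h2(\lambda\Pi_n-cI):\nabla^2v+O(h\omega_n).
\end{align*}
The main terms on the right coincide. Since $w_{n+1}=A_{\theta^n}(w_n-V_n)+A_{\theta^n}V_n+hA_{\theta^n}f(w_n)$, this proves \eqref{C}.

\step{Step 7: Conclusion.}
Let $\eta_n^*=\max_{j\le n}\eta_j$, and suppose that $\omega_j\le\omega_*$ for all $j\le n$. By \eqref{B}, $|S_{j+1}|\le C(\eta_j^*+\delta^2)$ for these $j$. Then \eqref{C} gives $\eta_{j+1}^*\le(1+Ch)\eta_j^*+Ch\delta$. Gronwall's lemma yields $\omega_{n+1}\le C_1\delta$, with $C_1\ge1$ independent of $n$. If $\delta\le\omega_*/C_1$, induction shows that $\omega_n\le C_1\delta$ for all $n\le N$. This is the asserted error bound.

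The increments of $B^N$ are independent and bounded by $C\sqrt h$. By \eqref{A}, over any block $n\le j<n'$ their means add up to $O(\delta)$, and their covariances add up to
\[
h\sum_{n\le j<n'}\Sigma_j=c\,(s_{n'}-s_n)I+S_{n'}-S_n+O(\delta)=c\,(s_{n'}-s_n)I+O(\delta).
\]
The invariance principle for independent triangular arrays completes the proof.
\end{proof}

\begin{remark}
For $M\le d$, the missing diffusivity is
\[
1-c=\frac{2(d+1-M)}{(M+1)d}<\frac2{M+1}.
\]
The limit is then not the solution of \eqref{pde}, because $\partial_s(v_1-v_c)(0)=\frac{1-c}2\Delta g\ne0$. The bias does not disappear as $h\to0$, but it is bounded uniformly in the dimension. Two nodes give $c=(d+2)/(3d)$, which is about one third in high dimension. For $M=128$ and $d=1000$, the formula gives $c\approx0.986$.
\end{remark}

\subsection{The convergence threshold without symmetry}

Symmetry was needed to compute the limit. The loss of variance does not depend on it, and it occurs even for a single terminal condition.

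\begin{theorem}[Threshold for one-step training]\label{threshold}
Assume \textup{(S)}. For $\varepsilon$-trained nodes, put $\mathcal E_Y=\max_i\|\widehat y_i-u(t_i)\|_i^2$.

\textup{(a)} If $M\ge d+1$, then $\mathcal E_Y\le C(h+\varepsilon)$.

\textup{(b)} Let $M\le d$. Suppose that every $g_p$ is integrable and that $\mathbb P(g_P\not\equiv0)>0$. Then $\mathcal E_Y\ge\kappa$ whenever $h+\varepsilon$ is sufficiently small.
\end{theorem}

\begin{proof}
Write $u_n=u(T-s_n)$. For (a), Lemma~\ref{nodes} applied to $(0,I)$ gives $R_n(\theta^n)\le Ch^2(h+\varepsilon)$. We also have $u_{n+1}=e^{h\Delta/2}(u_n+hf(u_n))+O(h^2)$ and $\|e^{h\Delta/2}\phi\|_i\le\|\phi\|_{i+1}$. Hence
\[
\|w_{n+1}-u_{n+1}\|_{N-n-1}\le(1+Ch)\|w_n-u_n\|_{N-n}+Ch\sqrt{h+\varepsilon},
\]
and Gronwall's lemma applies.

For (b), we work in a window $s_n\le\tau$, where $h\le\tau\le T/4$ and $\tau$ will be fixed independently of $h$. Let $\|\cdot\|_T=\|\cdot\|_N$; this norm does not depend on $N$. For $t_i\ge T-2\tau$, the laws of $Q_i$ and $Q_N$ are within $C\tau$ in total variation, so
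\begin{equation}\label{tv}
\bigl|\langle\phi,\psi\rangle_i-\langle\phi,\psi\rangle_T\bigr|\le C\tau|\phi|_0|\psi|_0 .
\end{equation}

\step{Step 1: Identifiability.}
For $\ell=(b,\Sigma)$ with $\Sigma$ symmetric, put $[\ell]=\|\mathcal L_\ell g\|_T$. If $[\ell]=0$, then $\mathcal L_\ell g_p=0$ for some $g_p\not\equiv0$. The polynomial symbol of $\mathcal L_\ell$ then vanishes on the nonempty open set where the Fourier transform of $g_p$ is nonzero, so $\ell=0$. Thus $[\cdot]$ is a Euclidean norm. We denote its inner product by $[\cdot,\cdot]$.

Next, for every $r>0$,
\begin{equation}\label{far}
\inf\bigl\{\|A_\theta g-g\|_T:\ \max_m|\theta_m|\ge r\bigr\}>0 .
\end{equation}
Otherwise, take a minimizing sequence along which each node converges or tends to infinity. Let $\mathcal I$ index the convergent nodes, with limits $\theta_m$. Each $g_p$ is Lipschitz and integrable, so it vanishes at infinity. Dominated convergence gives $g_p=M^{-1}\sum_{m\in\mathcal I}g_p(\cdot+\theta_m)$ for some $g_p\not\equiv0$. Therefore $M^{-1}\sum_{m\in\mathcal I}e^{\mathrm i\xi\cdot\theta_m}=1$ on a nonempty open set. This forces $|\mathcal I|=M$ and $\theta_m=0$ for all $m$, a contradiction.

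\step{Step 2: Localization.}
We show by induction that $\theta^n$ is $K$-bounded throughout the window, for some $K$ independent of $\tau$, provided that $\tau$ is small. If this holds before step $n$, then Lemma~\ref{nodes}(a) gives
\begin{equation}\label{window}
|w_n-g|_2+|G_n-g|_2\le C_K\tau .
\end{equation}
By \eqref{crude} and \eqref{tv}, $\|A_{\theta^n}g-g\|_T\le C_K\sqrt\tau$. Given $r>0$, \eqref{far} implies that $\max_m|\theta_m^n|<r$ once $\tau$ is small in terms of $K$ and $r$.

Let $\ell=(\bar\theta^n,\,M^{-1}\sum_m\theta_m^n\theta_m^{n\top})$. Taylor's formula and \eqref{smooth} give $|A_{\theta^n}G_n-G_n-\mathcal L_\ell G_n|_0\le C_1r[\ell]$, with $C_1$ independent of $K$. Combining this with \eqref{crude}, \eqref{tv} and \eqref{window}, we get
\[
(1-C_1r-C_K\sqrt\tau)\,[\ell]\le C_0h .
\]
Choose $r=1/(4C_1)$. Then choose $K$ so that $[\ell]\le2C_0h$ implies $K$-boundedness. Finally, take $\tau$ small enough that also $C_K\sqrt\tau\le1/4$. This closes the induction, and $K$ is fixed from now on.

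\step{Step 3: All local errors point the same way.}
Put $\ell_n=(b_n,\Sigma_n)$ and $\ell_W=(0,I)$. Since $k<d$, the closed cone $\mathcal K=\R^d\times\mathcal C_k$ lies at a distance $\varrho>0$ from $\ell_W$ in the norm $[\cdot]$. For $C$-bounded $\theta$ with statistics $\ell$, Lemma~\ref{nodes}(a), \eqref{tv} and \eqref{window} give
\[
h^{-2}R_n(\theta)=[\ell-\ell_W]^2+O(\tau+\sqrt h).
\]
Comparing with a configuration that realizes a nearest point of $\mathcal K$, we obtain
\[
[\ell_n-\ell_W]^2\le\varrho^2+C(\tau+\sqrt h+\varepsilon).
\]
Every nearest point $\ell$ is optimal along its own ray. Hence $[\ell_W-\ell,\ell]=0$, which means that $[\ell_W-\ell,\ell_W]=\varrho^2$. By compactness, if $\tau$, $h$ and $\varepsilon$ are small enough, then
\[
[\ell_W-\ell_n,\ell_W]\ge\varrho^2/2\quad\text{throughout the window.}
\]

\step{Step 4: Summation.}
Let $n=\lfloor\tau/h\rfloor$. By Lemma~\ref{nodes}(a), \eqref{window} and Taylor's formula for $u$,
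\[
u_n-w_n=h\sum_{j<n}\mathcal L_{\ell_W-\ell_j}\,g+O(\tau^2+\sqrt h)
\]
uniformly. Also $|u_n-w_n|_0\le C\tau$. Pairing with $\mathcal L_{\ell_W}g=\frac12\Delta g$ and using \eqref{tv} gives
\[
\langle u_n-w_n,\tfrac12\Delta g\rangle_{N-n}\ge\tfrac12\varrho^2\tau-C(\tau^2+\sqrt h).
\]
Fix $\tau$ so small that $C\tau\le\varrho^2/8$. For small $h$, the right-hand side is at least $\varrho^2\tau/4$. The Cauchy--Schwarz inequality proves (b).
\end{proof}

\subsection{Convergence under the multistep objective}

We now assume only (L) and allow arbitrary surrogates. As in \cite{HJQ}, the total error is
\[
\mathcal E_{\rm total}=\max_i\E|Y_{t_i}-\widehat y_i(Q_i)|^2+\sum_i\E\int_{t_i}^{t_{i+1}}|Z_t-\widehat z_i(Q_i)|^2dt .
\]
Let $\epsilon_i^Z=R_i^Z-\inf R_i^Z$ and $\epsilon_i^Y=\widetilde R_i^Y-\inf\widetilde R_i^Y$ be the excess risks of the chosen nodes. They account for both sampling and optimization errors.

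\begin{theorem}[First order with a fixed budget]\label{multi}
Assume \textup{(L)}, $M\ge3$ and $M_Z\ge d+2$. For all sufficiently small $h$,
\[
\mathcal E_{\rm total}\le Ch+C\sum_{i<N}\Bigl(h\epsilon_i^Z+\epsilon_i^Y+\frac{r_{i,\rm con}}h\Bigr).
\]
If $f$ does not depend on $z$, the $Y$-part of $\mathcal E_{\rm total}$ satisfies this bound without the terms $\epsilon_i^Z$ and with no condition on $M_Z$.
\end{theorem}

\begin{proof}
Fix a level $i$. For a function $\phi$ at level $i+1$, expand $\zeta\mapsto\phi(\mathcal X_i(Q_i,\sqrt h\zeta))$ in Hermite polynomials. Let $\{\phi\}_j$ be the $L^2$ norm, over $(Q_i,\zeta)$, of the part of degree at least $j$. We use the same notation for $\zeta\mapsto F_i(Q_i,\sqrt h\zeta)$. By orthogonality,
\begin{equation}\label{orth}
\|\phi\|_{i+1}^2=\|\mathcal T_i\phi\|_i^2+\{\phi\}_1^2,\qquad\{\phi\}_1^2=h\|\mathcal G_i\phi\|_i^2+\{\phi\}_2^2 .
\end{equation}
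Decompose $\widehat y_i=y_i^\pi+U_i+D_i$, where $U_i=\widetilde y_i-y_i^\pi$ and $D_i=\widehat y_i-\widetilde y_i$. Then $U_N=D_N=0$. Set
\[
\mathsf u_i=\{U_{i+1}\}_1^2,\qquad\mathsf d_i=\{D_{i+1}\}_1^2,\qquad\chi_i=\{y_{i+1}^\pi\}_2^2+h^2\{y_{i+1}^\pi\}_1^2 .
\]
Lemma~\ref{chaos} shows that $\sum_i\chi_i\le Ch$.

\step{Step 1: The $Z$-nodes.}
The infimum of a risk is at most its mean over any random configuration. Applying Lemma~\ref{design}(b) for each $q$, with nodes $\sqrt h\zeta_m$, gives $h\inf R_i^Z\le C\{\widehat y_{i+1}\}_2^2$. Moreover, $h\|\mathcal G_i\widehat y_{i+1}-z_i^\pi\|_i^2\le\{U_{i+1}+D_{i+1}\}_1^2$ by \eqref{orth}. Hence
\begin{equation}\label{Z}
h\|\widehat z_i-z_i^\pi\|_i^2\le C(\mathsf u_i+\mathsf d_i+\chi_i+h\epsilon_i^Z).
\end{equation}

\step{Step 2: The $Y$-nodes.}
By \eqref{feedback}, $\widehat y_i^{\rm BQL}-\widetilde y_i=(\widehat y_i^{\rm BQL}-\bar y_i)+\mathcal T_iD_{i+1}$. For the random configuration of Lemma~\ref{design}(a), the first term has mean zero at each $q$. The cross term therefore vanishes on averaging. Since $M\ge3$,
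\[
\inf\widetilde R_i^Y\le\|\mathcal T_iD_{i+1}\|_i^2+\tfrac12\{F_i\}_2^2=\|D_{i+1}\|_{i+1}^2-\mathsf d_i+\tfrac12\{F_i\}_2^2 .
\]
Let $L$ be the Lipschitz constant of $f$. An $L$-Lipschitz map multiplies a standard deviation by at most $L$, so
\[
\{F_i\}_2\le\{\widehat y_{i+1}\}_2+Lh\{\widehat y_{i+1}\}_1\le(1+Lh)\,\mathsf d_i^{1/2}+C(\mathsf u_i+\chi_i)^{1/2}.
\]
For small $h$, this gives $\frac12\{F_i\}_2^2\le\frac34\mathsf d_i+C(\mathsf u_i+\chi_i)$. We add the surrogate error using $|a+a'|^2\le(1+h)|a|^2+(1+h^{-1})|a'|^2$ and obtain
\begin{equation}\label{D}
\|D_i\|_i^2+\tfrac14\mathsf d_i\le(1+h)\|D_{i+1}\|_{i+1}^2+C_1\mathsf u_i+C\bigl(\chi_i+\epsilon_i^Y+r_{i,\rm con}/h\bigr).
\end{equation}

\step{Step 3: The generator.}
By \eqref{target}, $U_i=\mathcal T_iU_{i+1}+h\psi_i$, where
\[
\|\psi_i\|_i\le L\bigl(\|U_{i+1}+D_{i+1}\|_{i+1}+\|\widehat z_i-z_i^\pi\|_i\bigr).
\]
For $\gamma\ge1$ and $h\le1/\gamma$, Young's inequality, \eqref{orth} and \eqref{Z} give
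\begin{equation}\label{U}
\begin{aligned}
\|U_i\|_i^2+\mathsf u_i\le{}&(1+\gamma h)\|U_{i+1}\|_{i+1}^2\\
&+\frac{C_2}\gamma\bigl(h\|U_{i+1}\|_{i+1}^2+h\|D_{i+1}\|_{i+1}^2+\mathsf u_i+\mathsf d_i+\chi_i+h\epsilon_i^Z\bigr),
\end{aligned}
\end{equation}
with $C_2$ independent of $\gamma$.

\step{Step 4: Summation.}
Put $\Phi_i=\|D_i\|_i^2+(C_1+1)\|U_i\|_i^2$, and fix $\gamma\ge8(C_1+1)C_2$. Adding $C_1+1$ times \eqref{U} to \eqref{D} yields
\[
\Phi_i+\tfrac18(\mathsf u_i+\mathsf d_i)\le(1+Ch)\Phi_{i+1}+C\bigl(\chi_i+h\epsilon_i^Z+\epsilon_i^Y+r_{i,\rm con}/h\bigr).
\]
Gronwall's lemma bounds $\max_i\Phi_i$ by the right-hand side of the theorem. Summing the inequality then gives the same bound for $\sum_i(\mathsf u_i+\mathsf d_i)$. We conclude with \eqref{Z} and \eqref{euler}. If $f$ does not depend on $z$, the term $\widehat z_i-z_i^\pi$ is absent from Step~3, and Step~1 is not needed.
\end{proof}

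\begin{remark}[Comparison]
Theorem 4.4 of \cite{HJQ} obtains $\mathcal E_{\rm total}=O(h)$ with $M\gtrsim N^2$ and uniformly Lipschitz surrogates. There the $Y$-training residuals carry the weight $1/h$. Theorem~\ref{multi} removes the growth of $M$, the Lipschitz condition on the surrogates, and this weight.
\end{remark}

\begin{remark}[Untrained nodes]
Suppose that the continuation is exact and that the nodes are drawn independently at each stage from the laws of Lemma~\ref{design}. Steps 1 and 2 then hold in conditional expectation, with no excess risk. The same proof bounds the mean of the error by $Ch$. In the setting of Theorem~\ref{threshold}(b) with $d\ge3$, three untrained correlated Gaussian nodes therefore converge, whereas $d$ nodes that minimize the one-step risk exactly do not.
\end{remark}

\begin{remark}[The $Z$-budget is optimal up to one node]
Let $\mu=0$, $\sigma=I$, $f=0$, $x_0=0$ and $g_p(x)=p_0+p'\cdot x$, with $p$ uniform on $[-1,1]^{d+1}$. Take exact continuation, arbitrary nodes, and $M_Z\le d$. Then $\widehat y_{i+1}=p_0+p'\cdot(x+a)$ for a deterministic vector $a$, and $\mathcal E_{\rm total}<1/3$ forces $|a|\le1$. If $(b,\Sigma)$ are the statistics of the $Z$-nodes at level $i$, then
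\[
\widehat z_i-Z=p_0\,b+\bigl(\Sigma-I+b\,(x+a+hb)^\top\bigr)p' .
\]
Since $\Sigma$ is singular, $|\Sigma-I|\ge1$. Therefore
\[
3\,\E|\widehat z_i(Q_i)-Z|^2\ge|b|^2+(1-|b|-|b|^2)_+^2\ge\tfrac19 .
\]
Thus $\mathcal E_{\rm total}\ge\min(1/3,T/27)$ for every $N$, however the nodes are chosen.
\end{remark}

\section{Conclusion}

With at most $d$ nodes, the one-step objective of BQL loses variance systematically, and refining the time grid does not remove the resulting error. For stationary isotropic data, the learned process is a Brownian motion with diffusivity $(M-1)(d+2)/((M+1)d)$. A multistep target removes the bias and attains the order of the Euler scheme with a number of nodes independent of $N$.

Our results concern near-minimizers of population risks. We do not bound the number of samples or optimizer steps needed to find them. Theorems \ref{limit} and \ref{threshold} assume additive noise, exact continuation and a generator independent of $z$. The one-step limit for gradient-dependent generators remains open, as does the case $M_Z=d+1$ of Theorem~\ref{multi}.

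\appendix

\section{Random Node Configurations}

For $\phi\in L^2(\mathcal N(0,I))$, let $\phi_j$ be its Hermite component of degree $j$, and let $\phi_{\ge2}=\phi-\phi_0-\phi_1$.

\begin{lemma}\label{design}
\textup{(a)} For $M\ge2$, there are jointly distributed standard Gaussian vectors $\zeta_1,\dots,\zeta_M$ such that, for all $\phi$,
\[
\E\Bigl|\frac1M\sum_m\phi(\zeta_m)-\E\phi(\zeta)\Bigr|^2\le\frac{\E\phi_{\ge2}(\zeta)^2}{M-1}.
\]
\textup{(b)} For $M\ge d+2$, there are random vectors $\zeta_1,\dots,\zeta_M$ and a constant $K=K(d,M)$ such that, for all $\phi$,
\[
\E\Bigl|\frac1M\sum_m\phi(\zeta_m)\zeta_m-\E[\phi(\zeta)\zeta]\Bigr|^2\le K\,\E\phi_{\ge2}(\zeta)^2 .
\]
\end{lemma}

\begin{proof}
(a) Center $M$ independent standard Gaussian vectors and multiply them by $\sqrt{M/(M-1)}$. The resulting vectors are standard Gaussian, with pairwise correlation $r=-1/(M-1)$. By Mehler's formula, the left-hand side equals
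\[
\sum_{j\ge1}\frac{1+(M-1)r^j}M\,\E\phi_j(\zeta)^2 .
\]
The coefficient vanishes for $j=1$ and is at most $1/(M-1)$ for $j\ge2$.

(b) Consider the Grassmannian of $d$-dimensional subspaces $V$ of $\mathbf 1^\perp\subset\R^M$. Since $d\le M-2$, it is a connected analytic manifold of positive dimension. Let $\Pi_V$ be the projection onto $V$, and let $e_m$ be the standard basis of $\R^M$. Each function $a_m(V)=|\Pi_Ve_m|^2$ is analytic and takes both values $0$ and $1-1/M$. Hence there is a nonempty open set on which all the $a_m$ are positive and have nonvanishing differentials.

Draw $V$ from a smooth density with compact support in this set. Each $a_m(V)$ then has a bounded density with compact support in $(0,\infty)$. Let $u_1,\dots,u_d$ be a uniformly distributed orthonormal basis of $V$, and put $\zeta_m=\sqrt M\,(u_j(m))_{j\le d}$. Then
\[
\sum_m\zeta_m=0,\qquad\frac1M\sum_m\zeta_m\zeta_m^\top=I .
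\]
Each $\zeta_m$ is rotation invariant, with $|\zeta_m|^2=Ma_m(V)$. Its density is therefore bounded and compactly supported, and so it is at most $K$ times the standard Gaussian density.

The two identities make the rule exact for affine $\phi$. The error thus equals $M^{-1}\sum_m\phi_{\ge2}(\zeta_m)\zeta_m$. By Bessel's inequality for $u_1,\dots,u_d$, its squared norm is at most $M^{-1}\sum_m\phi_{\ge2}(\zeta_m)^2$. Taking expectations completes the proof.
\end{proof}

\section{The Nonlinear Part of the Discrete Increments}

The following bound is a discrete counterpart of the $L^2$-regularity of $Z$ established in \cite{Zhang}.

\begin{lemma}\label{chaos}
Under \textup{(L)} and for small $h$, we have $\sum_i\{y_{i+1}^\pi\}_1^2\le C$ and $\sum_i\{y_{i+1}^\pi\}_2^2\le Ch$.
\end{lemma}

\begin{proof}
Let $f_t=f_P(t,X_t,Y_t,Z_t)$, and let $\E_i$ denote conditional expectation at time $t_i$. The BSDE gives
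\[
\sum_i\sup_{t\in[t_i,t_{i+1}]}\E|Y_t-Y_{t_i}|^2\le C\,\E\int_0^T(|f_t|^2+|Z_t|^2)\,dt\le C .
\]
Together with \eqref{euler}, this implies
\begin{equation}\label{incr}
\sum_i\E|Y_{i+1}^\pi-Y_i^\pi|^2\le C,\qquad\sum_i\E\int_{t_i}^{t_{i+1}}|Y_t-Y_i^\pi|^2dt\le Ch .
\end{equation}
The first assertion follows, because $\{y_{i+1}^\pi\}_1^2=\E|Y_{i+1}^\pi-\E_iY_{i+1}^\pi|^2\le\E|Y_{i+1}^\pi-Y_i^\pi|^2$.

The variables $H_i=Y_{i+1}^\pi-\E_iY_{i+1}^\pi-Z_i^\pi\cdot(W_{t_{i+1}}-W_{t_i})$ are martingale differences with $\E H_i^2=\{y_{i+1}^\pi\}_2^2$. Put $f_i^\pi=\E_if_P(t_i,X_i^\pi,Y_{i+1}^\pi,Z_i^\pi)$. Summing the discrete equation and subtracting the continuous one, we find
\[
\sum_iH_i=(Y_N^\pi-Y_T)-(Y_0^\pi-Y_0)+\sum_i\int_{t_i}^{t_{i+1}}(f_i^\pi-f_t)\,dt+\sum_i\int_{t_i}^{t_{i+1}}(Z_t-Z_i^\pi)\cdot dW_t .
\]
For $t\in[t_i,t_{i+1}]$, inserting $f_P(t_i,X_i^\pi,Y_i^\pi,Z_i^\pi)$ gives
\[
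\E|f_i^\pi-f_t|^2\le C\,\E\bigl[h+|Y_{i+1}^\pi-Y_i^\pi|^2+|X_t-X_i^\pi|^2+|Y_t-Y_i^\pi|^2+|Z_t-Z_i^\pi|^2\bigr].
\]
By \eqref{euler} and \eqref{incr}, each of the four terms in the expression for $\sum_iH_i$ has second moment $O(h)$. Since $\sum_i\E H_i^2=\E|\sum_iH_i|^2$, the second assertion follows.
\end{proof}

\end{document}
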